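# WHEN NO CHECKPOINT IS THE ONE TO KEEP: FAST AGGREGATION FOR THE AUC AND ITS FAILURE FOR THE CONCORDANCE INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training produces many checkpoints, and a small validation set decides which one is deployed. For ranking metrics it is debated whether that decision should follow the loss or the metric. We show that for the area under the ROC curve (AUC) every such rule has a suboptimal rate. With $M$ checkpoints and $n$ validation subjects, any selector can fall short of the best checkpoint by order $\sqrt{\log M/n}$. We give a polynomial-time aggregate that, with high probability, falls short by order $\log(Mn)/(\kappa n)$. Here $\kappa$ is a lower bound on the slope of the best checkpoint's calibration curve. Every checkpoint may be far from Bayes optimal, $\kappa$ need not be known, and no extra data are used. The rate is minimax optimal up to the additive $\log n$. The proof rests on an identity: once comparisons are anchored at a checkpoint with a monotone calibration curve, the AUC is exactly an affine function of a convex loss. The result covers the time-dependent AUC of survival analysis. It fails for the concordance index, where no procedure beats $1/\sqrt n$ even when every checkpoint yields strictly ordered survival curves.

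## 1 INTRODUCTION

A validation curve is read in order to choose a model. Anonymous (2027) calls a loss *value-monotone* if its value follows the evaluation metric within a stated tolerance, and shows that survival likelihoods lack this property (see also Chen et al., 2026). In that study, choosing a checkpoint by the loss or by the concordance index (C-index) changes the test result by up to 0.064. The metric is often the worse guide, which the authors tentatively attribute to validation folds with few events.

A perfectly readable loss would not remove this difficulty, because the validation metric is itself noisy. The underlying question is how closely *any* use of the validation set can match the best checkpoint.

For the squared loss, selection costs $\sqrt{\log M/n}$ and combining models costs only $\log M/n$. The gain comes from curvature: the average of two different, equally good predictors beats both. A ranking metric is discontinuous and invariant under rescaling, and it appears to offer no curvature. We show that for the AUC the curvature is supplied by the ROC curve of the checkpoint one wishes to match.

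**Contributions.**

- We construct a convex loss that is value-monotone with tolerance zero for the AUC of an associated pairwise comparator.
- We prove a fast-rate oracle inequality for the AUC with leading constant one and no assumption on the Bayes ranking.
- We prove a nearly matching lower bound, and a slow lower bound for every selector.
- We show that the C-index admits no such improvement under the analogous assumption.

The results concern rates. Constants are not optimized, and we report no experiments.

## 2 RELATED WORK

**Selection against aggregation.** Tsybakov (2003) gives the optimal aggregation rates for the squared loss. Audibert (2007) and Lecué & Mendelson (2009) attain the fast rate with high probability. We borrow Audibert's plan of finding the empirical winner and then combining it with each competitor. Our last step penalizes by an estimated standard deviation, as in Maurer & Pontil (2009). For classification, the optimal rate remains slow when the dictionary is far from Bayes optimal, even under a margin condition (Lecué, 2007). Bousquet & Zhivotovskiy (2021) recover fast rates by allowing abstention. We leave the metric unchanged.

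**Fast rates for ranking.** The closest results are those of Clémençon et al. (2008) for empirical risk minimization and Robbiano (2013) for aggregation. They impose a noise condition on the true regression function. Their bounds on the shortfall from the best candidate are fast when that candidate is nearly Bayes optimal. Surrogate regret bounds (Agarwal, 2014) also compare with the Bayes ranking. Our condition involves only the joint law of the outcome and one checkpoint. Our use of the Hoeffding decomposition follows Clémençon et al. (2008).

**From comparisons to scores.** Ailon & Mohri (2008) show that randomized QuickSort preserves the AUC of an intransitive comparator in expectation. Their cancellation over cyclic triples is the first step of Lemma 2, to which we add an out-of-sample score and a fluctuation bound. The loss in Proposition 1 has the form of a matching loss (Auer et al., 1996), with the calibration curve as its link.

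**Checkpoint rules.** Apicella et al. (2026) compare validation criteria empirically and find none that is uniformly best. Theorem 2 applies to all such criteria.

## 3 ANCHORED COMPARISONS

**Setup.** A subject has covariates $X$ and an outcome $Y\in[0,1]$. A prime denotes an independent copy. Scores have continuous distributions, which random tie-breaking ensures. The *rank* of a score $f$ is $r_f(x)=\Pr(f(X')\le f(x))$, so $r_f(X)$ is uniform. Put

$$A(f)=\mathbb E[Y\,r_f(X)],\qquad \rho(f,g)=\|r_f-r_g\|,$$

where the norm is that of $L^2$. For binary $Y$ with mean $\bar y$,

$$A(f)=\tfrac12\bar y^2+\bar y(1-\bar y)\,\mathrm{AUC}(f).$$

For a survival time $T$, taking $Y=\mathbf 1\{T\le t\}$ gives the time-dependent AUC. Weighted averages of these outcomes give its averages over horizons. We write $\lesssim$ for inequality up to an absolute constant.

The *calibration curve* of $f$ is $\mu_f(s)=\mathbb E[Y\mid r_f(X)=s]$. Its integral is the *gain curve* $\Phi_f(s)=\mathbb E[Y\mathbf 1\{r_f(X)\le s\}]$.

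**Definition 1 (Steepness).** *For $0<\kappa\le1$, a score $f$ is $\kappa$-steep if $\mu_f(s)-\kappa s$ is nondecreasing. In general its defect is*

$$d_f(\kappa)=\inf_q\ \sup_{s\in[0,1]}\Big|\Phi_f(s)-\int_0^s q\Big|,$$

*where $q:[0,1]\to[-2,2]$ ranges over functions with $q(s)-\kappa s$ nondecreasing.*

Steepness says that the event rate rises from each risk quantile to the next. It places no limit on how much information the score misses.

**Comparators.** Give each subject an independent uniform number $\omega$, which the checkpoints do not use. We suppress it from the notation where possible. A *comparator* $\succ$ chooses a winner in almost every pair and may have cycles. Its value is $A(\succ)=\mathbb E[Y\mathbf 1\{X\succ X'\}]$, which agrees with $A(f)$ for the order induced by $f$.

Fix an *anchor* $f$ with rank $u=r_f$, and any function $z$ from covariates to $[0,1]$. In each pair, the subject with the larger $\omega$ stands at position $z$ and the other stands at position $u$:

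$$x\succ_z x'\iff\big(\omega>\omega',\ z(x)>u(x')\big)\ \text{ or }\ \big(\omega<\omega',\ u(x)\ge z(x')\big).$$

**Proposition 1 (Exact value-monotonicity).** *Let $L_f(z)=\mathbb E[\Phi_f(z(X))-Yz(X)]$. Then*

$$A(\succ_z)=\tfrac12\mathbb EY-\tfrac12L_f(z).$$

*The loss $L_f$ is convex if $\mu_f$ is nondecreasing, and $\kappa$-strongly convex in $L^2$ if $f$ is $\kappa$-steep.*

*Proof.* Each order of $\omega,\omega'$ has probability one half. Since $u(X')$ is uniform, $\mathbb E[Y\mathbf 1\{z(X)>u(X')\}]=\mathbb E[Yz(X)]$. Conditioning on $X'$ gives $\mathbb E[Y\mathbf 1\{u(X)\ge z(X')\}]=\mathbb EY-\mathbb E\Phi_f(z(X'))$. Finally, $\Phi_f'=\mu_f$. □

Let $v=r_g$ be the rank of another score. Both $u$ and $v$ are uniform, so $L_f(u)-L_f(v)=A(g)-A(f)$. Hence

$$A(\succ_u)=A(f),\qquad A(\succ_v)=\tfrac12A(f)+\tfrac12A(g).\tag{1}$$

Strong convexity at the midpoint now gives the following.

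**Lemma 1 (Curvature).** *If $f$ is $\kappa$-steep, then for every score $g$,*

$$A\big(\succ_{(u+v)/2}\big)\ \ge\ \tfrac34A(f)+\tfrac14A(g)+\tfrac{\kappa}{16}\rho(f,g)^2.$$

**Returning to a score.** Insert $m$ independent subjects, called *pivots*, into a binary search tree in an order $\pi$. A subject moves right at a pivot that it beats, and left otherwise. A new subject descends to one of the $m+1$ leaves. Its *tree score* $g_\pi$ is the index of that leaf, counted from the left, plus its own $\omega$.

Below, $\mathbb E$ averages over fresh subjects, $\mathbf E$ over the sample, and $\operatorname{avg}_\pi$ over all insertion orders.

**Lemma 2 (Sorting).** *Let $\gamma$ be the probability that three independent subjects form a cycle under $\succ$. Let $\zeta$ take values in $[0,1]$, and put $V=\mathbb E[\zeta(X)\mathbf 1\{X\succ X'\}]$. For $m\ge2$,*

$$\mathbf E\,\big|\operatorname{avg}_\pi\mathbb E[\zeta\,r_{g_\pi}]-V\big|\ \lesssim\ \sqrt{\frac{\gamma\log m}{m}}+\frac1m .$$

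*Proof sketch.* A pivot reverses only those pairs that form a cycle with it. The resulting changes in value are martingale increments, and averaging over $\pi$ reduces their variance. See Appendix A.2. □

## 4 THE ANCHORED AGGREGATE

**The procedure.** The checkpoints $f_1,\dots,f_M$ are fixed, and the validation set consists of $n\ge6$ independent subjects. On a subsample of size $N$, let $\hat r_f(i)$ be the fraction of the other $N-1$ subjects scoring below subject $i$. Define

$$\hat A(f)=\frac1N\sum_iY_i\hat r_f(i),\qquad\hat\rho(f,g)^2=\frac1N\sum_i\big(\hat r_f(i)-\hat r_g(i)\big)^2 .$$

For $\delta\in(0,1)$, set

$$k=\lceil\log_2(3/\delta)\rceil,\qquad m=\lfloor n/(12k)\rfloor,\qquad \ell=\log(21nkM/\delta),\qquad \xi=\sqrt{\ell/n}.$$

**Algorithm 1.** Split the validation set into three parts of size $\lfloor n/3\rfloor$.

1. On the first part, find the checkpoint $f_0$ that maximizes $\hat A$. If $m<2$, return it.
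2. From the second part, form $k$ disjoint groups. Each contains a *counting batch* of size $m$, a *threshold batch* of size $2m-1$, and $m$ pivots. For each group and each anchor $f_j$:
   - Over the counting batch, let $N(x)=\#\{i:f_j(X_i)\le f_j(x)\}+\#\{i:f_0(X_i)\le f_0(x)\}$.
   - Let $t(x)$ be the $N(x)$-th smallest value of $f_j$ on the threshold batch. Take $t(x)=-\infty$ if $N(x)=0$ and $t(x)=+\infty$ if $N(x)=2m$.
   - Compare two subjects using $t$ for the one with the larger $\omega$ and $f_j$ for the other.
   - Build $6n$ tree scores for this comparator, with independent uniform insertion orders.
3. On the third part, return the $\hat g$ that maximizes $\hat A(g)-c_0\xi\,\hat\rho(g,f_0)$ over $f_0$ and all the tree scores.

Here $c_0$ is the absolute constant of Lemma A2. The running time is polynomial in $n$ and $M$, and a prediction evaluates at most two checkpoints.

**Theorem 1 (Fast aggregation).** *Let $\Lambda=\log M+\log n\,\log(3/\delta)$. There is an absolute constant $c_1$ such that, for every distribution and every list of checkpoints, with probability at least $1-\delta$,*

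$$A(\hat g)\ \ge\ \max_j\ \sup_{0<\kappa\le1}\Big\{A(f_j)-c_1\Big(\frac{\Lambda}{\kappa n}+d_{f_j}(\kappa)\Big)\Big\}.$$

*On the same event, $A(\hat g)\ge A(f_0)-c_1\Lambda/n$ and $A(\hat g)\ge\max_jA(f_j)-c_1\sqrt{\Lambda/n}$.*

*Proof sketch.* Let $h=\rho(f_j,f_0)$. The empirical winner trails $f_j$ by at most order $h\xi+\xi^2$. Estimating the ranks, sorting, and choosing among the trees each cost order $h\sqrt{\Lambda/n}+\Lambda/n$, or can be absorbed by the curvature. Lemma 1 returns order $\kappa h^2$. The worst value of $h$ leaves a shortfall of order $\Lambda/(\kappa n)$. See Appendix A.4. □

**What the theorem gives.** If the best checkpoint is $\kappa$-steep, the shortfall is $O(\Lambda/(\kappa n))$. Without steepness, the aggregate still loses at most $O(\Lambda/n)$ against the selected checkpoint $f_0$. The defect term has two further consequences, proved in Appendix A.5.

**Corollary 1 (Flat spots).** *Suppose the best checkpoint satisfies $\mu_f(s')-\mu_f(s)\ge a(s'-s)^\nu$ for all $s<s'$, with $a>0$ and $\nu>1$. Then the shortfall is $O_{a,\nu}\big((\Lambda/n)^{(\nu+1)/(2\nu)}\big)$ with probability at least $1-\delta$.*

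**Corollary 2 (Misspecified linear scores).** *Let $X$ have a density on $\mathbb R^p$. There is a procedure using $2n$ subjects with the following property. For any fixed nonzero linear score that is $\kappa$-steep, the shortfall from that score is $O\big((p+\log(3/\delta))\log n/(\kappa n)\big)$ with probability at least $1-2\delta$.*

The procedure of Corollary 2 takes time exponential in $p$.

**Censoring.** Let the censoring time $Z$ be independent of $(X,T)$, with known $H(s)=\Pr(Z\ge s)$ and $H(t)>0$. The outcome $Y=\mathbf 1\{T\le\min(t,Z)\}H(t)/H(T)$ is observable and lies in $[0,1]$. It satisfies $\mathbb E[Y\mid X,T]=H(t)\mathbf 1\{T\le t\}$. Theorem 1 therefore applies to the time-dependent AUC under censoring.

## 5 LOWER BOUNDS

A *selector* is any rule that returns one of the checkpoints. A *procedure* may return any score.

**Theorem 2 (Selection is slow and the fast rate is nearly sharp).** *There is an absolute $c>0$ such that the following hold for all $M\ge2$, $n\ge1$ and $0<\kappa\le1/8$, with binary outcomes.*

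*(i) There are $M$ checkpoints such that every selector, under some distribution for which all of them are $\kappa$-steep, falls short of the best by at least $c\min\{\sqrt{\log M/n},\,1\}$ with probability at least $1/7$.*

*(ii) There are $M$ checkpoints such that every procedure, under some distribution for which the best is $\kappa$-steep, falls short by at least $c\min\{\log M/(\kappa n),\,\sqrt{\log M/n},\,1\}$ with probability at least $1/7$.*

At fixed confidence, Theorem 1 thus has the minimax rate whenever $M$ is at least a fixed power of $n$. For smaller $M$ it is within a factor $\log n$.

Now consider the C-index $C(f)=\Pr(f(X)>f(X')\mid T<T')$, with ties counted as one half.

**Theorem 3 (No fast aggregation for the C-index).** *There are two checkpoints, a constant $c>0$, and a family of uncensored survival distributions whose conditional densities are bounded above and below on $[0,4]$, such that:*

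*(i) Under every distribution in the family and for both checkpoints, $\Pr(T\le t\mid r_f(X)=s)$ is strictly increasing in $s$ for each $t\in(0,4)$. For each $t\in[1,3]$, both are $\frac1{800}$-steep for $Y=\mathbf 1\{T\le t\}$.*

*(ii) For every $n$ and every procedure, under some distribution in the family, $C(\hat g)\le\max_jC(f_j)-c/\sqrt n$ with probability at least $1/4$.*

*Proof sketch.* Take two subpopulations such that any member of one outlives any member of the other with probability one half. All ways of interleaving them then have the same C-index, so there is no curvature. A perturbation of size $1/\sqrt n$ decides which should be ranked higher. See Appendix A.7. □

## 6 DISCUSSION

For the AUC, the restriction to a single checkpoint determines the worst-case rate, whichever validation signal is read. Two checkpoints are hardest to tell apart when their ranks differ most. That is also when combining them gains most, and the gain is quadratic in their distance while the noise is linear.

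The C-index is often treated as a survival version of the AUC, and Theorem 3 shows a limit of that analogy. The AUC depends on a comparator only through each subject's rate of wins, which sorting preserves. The C-index also depends on whom each subject beats. On the same data, one can be aggregated at rate $\log n/n$ and the other only at rate $1/\sqrt n$.

We do not know whether the additive $\log n$ or the private random number $\omega$ is necessary. We also make no claim about plain rank averaging.

## REFERENCES

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.

N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.

Anonymous. When the loss stops tracking the metric: Value-monotonicity in deep survival prediction. Submitted to *ICLR*, 2027.

A. Apicella, F. Isgrò, A. Pollastro, and R. Prevete. Don't stop me now: How validation criteria affect checkpoint selection and early stopping. arXiv:2602.22107, 2026.

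M. Arcones and E. Giné. Limit theorems for U-processes. *Annals of Probability*, 1993.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NIPS 8*, 1996.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 1989.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

M. Chen, K. Wang, and J. Wang. Value-monotonicity matters: A concordance loss for deep survival prediction. arXiv:2607.16802, 2026.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

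M. Kendall and B. Babington Smith. On the method of paired comparisons. *Biometrika*, 1940.

G. Lecué. Optimal rates of aggregation in classification under low noise assumption. *Bernoulli*, 2007.

G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probability Theory and Related Fields*, 2009.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

S. Robbiano. Upper bounds and aggregation in bipartite ranking. *Electronic Journal of Statistics*, 2013.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

## A THEORETICAL RESULTS AND PROOFS

We use Bernstein's inequality, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, and two facts about U-statistics on $N$ independent observations.

- **(U1)** A U-statistic of order $j$ has variance at most $j/N$ times that of its kernel (Hoeffding, 1948).
- **(U2)** A degenerate U-statistic of order two, with kernel bounded by an absolute constant, is $O(\ell/N)$ in absolute value with probability at least $1-e^{-\ell}$, for every $\ell\ge1$ (Arcones & Giné, 1993).

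### A.1 Two rankings

Let $u,v$ be the ranks of two scores, and put $h=\|u-v\|$ and $z=(u+v)/2$. Let $I(x)$ be the closed interval between $u(x)$ and $v(x)$, and let $D(s)=\Pr(s\in I(X))$. Since $u$ and $v$ are uniform,

$$\Pr\big(\operatorname{dist}(s,I(X))\le a\big)\le D(s)+4a.\tag{2}$$

Take $q$ as in Definition 1. We may assume it is right-continuous, and continuous at $1$. Put

$$\Psi(s)=\int_0^sq,\qquad G=\mathbb E\big[\tfrac12\Psi(u)+\tfrac12\Psi(v)-\Psi(z)\big].$$

**Lemma A1.** *We have $G\ge\kappa h^2/8$, $\ \int D^2\,dq\le32G$, and $\int_0^1D(s)^2ds\le4h^2$.*

*Proof.* The first claim is strong convexity. Up to an affine function, $\Psi(y)=\int(y-s)_+\,dq(s)$. Hence $G=\int S\,dq$, where

$$S(s)=\tfrac12\mathbb E\big[\min(|u-s|,|v-s|)\,\mathbf 1\{s\in I(X)\}\big].$$

The minimum is at most $D(s)/8$ with probability at most $D(s)/2$. So $S(s)\ge D(s)^2/32$, which gives the second claim. For the third, take $q(s)=s$, for which $G=h^2/8$. □

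**Lemma A2.** *There is an absolute $c_0$ with the following property. For fixed scores $f,g$ and a sample of size $\lfloor n/3\rfloor$, with probability at least $1-e^{-\ell}$,*

$$\big|\hat A(f)-\hat A(g)-A(f)+A(g)\big|\le c_0\big(\xi\rho(f,g)+\xi^2\big),\qquad|\hat\rho(f,g)-\rho(f,g)|\le c_0\xi .$$

*Proof.* The difference $\hat A(f)-\hat A(g)$ is a U-statistic with kernel $Y(\mathbf 1\{u>u'\}-\mathbf 1\{v>v'\})$. Its mean given the first subject is $Y(u-v)$. Its mean given the second is at most $D(u')+|u'-v'|$ in absolute value. By Lemma A1, both have $L^2$ norm at most $3h$. Apply Bernstein's inequality to the linear part of the Hoeffding decomposition, and (U2) to the remainder.

For the second claim, DKW shows that the empirical ranks are uniformly within $O(\xi)$ of the true ranks. By Bernstein's inequality, the sample mean of $(u-v)^2$ is $h^2+O(h\xi+\xi^2)$. Its square root is therefore $h+O(\xi)$. Enlarging the constant absorbs the union over these events. □

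### A.2 Sorting

**Proof of Lemma 2.** First insert the pivots $Z_1,\dots,Z_m$ in their given order. After $t$ insertions, compare subjects in different leaves by the order of the leaves, and subjects in the same leaf by $\succ$. Let $V_t$ be the value of this comparator for the outcome $\zeta$, so that $V_0=V$. Let $w_t(y)$ be the probability of the leaf containing $y$.

*Leaves shrink.* Fix a leaf and condition the law of a subject on it. In a subset of relative mass $\alpha$, the average member beats at least a fraction $\alpha/2$ of the leaf. So the subjects who beat less than $1/8$ of the leaf have relative mass at most $1/4$. The same holds for those beaten by less than $1/8$.

A pivot that lands in the leaf therefore leaves at most $7/8$ of it on each side with probability at least $1/2$. It lands in the leaf of $y$ with probability $w_t(y)$. For fixed $y$, put $a_t=\mathbf E\,w_t(y)^4$. With an absolute $c>0$, Jensen's inequality gives

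$$a_{t+1}\le a_t-c\,\mathbf E\,w_t(y)^5\le a_t-c\,a_t^{5/4}.$$

Thus $a_t^{-1/4}$ grows by at least $c/4$ per step, and

$$\mathbf E\,w_t(y)^4\lesssim(t+1)^{-4}.\tag{3}$$

*The value is a martingale.* Suppose $Z_t=y$ lands in the leaf $B$. The pairs that are reversed are exactly those in $B$ that form a cycle with $y$. Hence

$$\Delta_t:=V_t-V_{t-1}=\mathbb E\big[(\zeta(X)-\zeta(X'))\,\mathbf 1\{X,X'\in B,\ X\succ y\succ X'\succ X\}\big].$$

Integrating over $y\in B$ gives zero, because the event is invariant under cyclic permutation of the three subjects. So the $\Delta_t$ are martingale differences.

Let $\gamma(y)=\Pr(X\succ y\succ X'\succ X)$, which has mean $\gamma/2$. Then $|\Delta_t|\le\min\{\gamma(Z_t),w_{t-1}(Z_t)^2\}$. The pivot $Z_t$ is independent of the earlier tree, so (3) gives

$$\sum_tt\,\mathbf E\Delta_t^2\ \lesssim\ \mathbb E\sum_{t\ge1}t\min\{\gamma(X)^2,t^{-4}\}\ \lesssim\ \gamma.\tag{4}$$

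The last step splits the sum at $t=\gamma(X)^{-1/2}$.

*Averaging over orders.* Divide $\{1,\dots,m\}$ into the $O(\log m)$ blocks $2^{i-1}<t\le2^i$, $i\ge0$. The sum of $\Delta_t$ over block $i$ is a centred function of the first $\min(2^i,m)$ pivots. Its variance is the sum of $\mathbf E\Delta_t^2$ over the block. Its average over all orders is a U-statistic, which by (U1) has variance at most $(2/m)\sum_{t\in\text{block}}t\,\mathbf E\Delta_t^2$.

Add the standard deviations over the blocks, and apply Cauchy–Schwarz and (4):

$$\mathbf E\,|\operatorname{avg}_\pi V_m-V|\lesssim\sqrt{\gamma\log m/m}.$$

Finally, the tree score differs from the last comparator only on pairs that share a leaf. By (3), such pairs have expected probability $O(1/m)$. □

For anchored comparators, cycles are rare when $z$ is close to $u$.

**Lemma A3.** *For any $z$, we have $\mathbb E[u(X)\mathbf 1\{X\succ_zX'\}]=\frac13-\frac14\|z-u\|^2$, and the cycle probability of $\succ_z$ is at most $\frac32\|z-u\|^2$.*

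*Proof.* The identity is Proposition 1 for the outcome $u(X)$, whose gain curve is $s^2/2$. Let $b$ be a subject's probability of beating a fresh subject. A triple is acyclic exactly when one member beats both others, so $\gamma=1-3\mathbb Eb^2$ (Kendall & Babington Smith, 1940). Now $\mathbb Eb^2\ge2\mathbb E[ub]-\mathbb Eu^2=\frac13-\frac12\|z-u\|^2$. □

### A.3 Estimating the midpoint

Keep the notation of A.1, with $u=r_{f_j}$, $v=r_{f_0}$ and $f_0$ fixed. Put $d=\sup|\Phi_{f_j}-\Psi|$.

Let $U_{(1)}<\dots<U_{(2m-1)}$ be the values of $u$ on a threshold batch, and set $U_{(0)}=0$ and $U_{(2m)}=1$. Up to null sets, the comparator in Algorithm 1 is $\succ_{\tilde z}$ with $\tilde z(x)=U_{(N(x))}$.

The error $\tilde z-z$ is of order $m^{-1/2}$, which is too large to be charged directly. The next lemma shows that its effect is much smaller.

**Lemma A4.** *We have $\mathbf E\|\tilde z-u\|^2\lesssim h^2+1/m$. Moreover,*

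$$A(\succ_{\tilde z})\ge\tfrac34A(f_j)+\tfrac14A(f_0)+\tfrac12G-R,$$

*where $R\ge0$ and $\mathbf ER\lesssim\sqrt{G/(\kappa m)}+d+1/m$.*

*Proof.* Put $\hat z=N/(2m)$, $\varepsilon_1=\sup|\hat z-z|$ and $\varepsilon=\sup|\tilde z-z|$. By DKW, $\mathbf E\varepsilon_1^2$ and $\mathbf E\varepsilon^2$ are $O(1/m)$. This gives the first claim.

Let $L^\circ(y)=\mathbb E[\Psi(y(X))-Yy(X)]$, which is within $d$ of $L_{f_j}(y)$ for every function $y$. By the definition of $G$,

$$L^\circ(z)=\tfrac12L^\circ(u)+\tfrac12L^\circ(v)-G.$$

Proposition 1 and (1) then give the stated inequality with $R=d+\frac12|L^\circ(\tilde z)-L^\circ(z)|$.

To bound $R$, write $e=Y-q(u)$, so that $|e|\le3$. Then

$$L^\circ(\tilde z)-L^\circ(z)=\mathbb E\int_z^{\tilde z}\big(q(s)-q(u)\big)\,ds\ -\ \mathbb E[e(\hat z-z)]\ -\ \mathbb E[e(\tilde z-\hat z)].\tag{5}$$

The residual $e$ is nearly orthogonal to the level sets of $u$:

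$$\big|\mathbb E[e\,\mathbf 1\{u\ge s\}]\big|=\big|(\Phi_{f_j}-\Psi)(1)-(\Phi_{f_j}-\Psi)(s)\big|\le2d.\tag{6}$$

*First term of (5).* The inner integral is at most $\varepsilon$ times the $dq$-mass of the $\varepsilon$-neighbourhood of $I(X)$, in absolute value. The total mass of $dq$ is at most 4. By (2), Cauchy–Schwarz and Lemma A1, the term is at most

$$\varepsilon\int(D+4\varepsilon)\,dq\le2\varepsilon\sqrt{32G}+16\varepsilon^2 .$$

This has expectation $O(\sqrt{G/m}+1/m)$.

*Second term.* This is a centred average, over the counting batch, of

$$\tfrac12\mathbb E[e\,\mathbf 1\{u\ge u_i\}]+\tfrac12\mathbb E[e\,\mathbf 1\{v\ge v_i\}].$$

The events $\{v\ge s\}$ and $\{u\ge s\}$ differ with probability $D(s)$. By (6), each summand is therefore at most $2d+\frac32D(v_i)$ in absolute value. Since $v_i$ is uniform, Lemma A1 bounds the standard deviation of the average by $O((d+h)/\sqrt m)$.

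*Third term.* This equals

$$\sum_{i=1}^{2m}\Big(U_{(i)}-U_{(i-1)}-\frac1{2m}\Big)b_i,\qquad b_i=\mathbb E[e\,\mathbf 1\{N(X)\ge i\}].$$

The spacings are uniform on the simplex and independent of the $b_i$. Given the counting batch, the sum is thus centred, with variance at most $\sum_ib_i^2/(2m)^2$.

Let $s\in[\frac{i-1}{2m},\frac i{2m}]$. The events $\{N\ge i\}$ and $\{u\ge s\}$ agree unless $s$ is within $\varepsilon_1+1/(2m)$ of $I(X)$. By (2) and (6),

$$|b_i|\le2d+3\big(D(s)+4\varepsilon_1+2/m\big).$$

Squaring and integrating in $s$ gives $\mathbf E\sum_ib_i^2/(2m)\lesssim d^2+h^2+1/m$. The third term therefore has standard deviation $O((d+h)/\sqrt m+1/m)$.

Combine the three bounds, using $h\le\sqrt{8G/\kappa}$ and $\kappa\le1$. □

### A.4 Proof of Theorem 1

If $m<2$, then $\Lambda/n$ is bounded below by an absolute constant and the claims are trivial. Otherwise

$$\xi^2\lesssim\Lambda/n,\qquad\lambda:=\frac{\log m}m\lesssim\Lambda/n .$$

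For the same reason we may assume $2c_0\xi\le1$.

Fix any $j$, $\kappa$ and $q$ that do not depend on the data. We prove the first bound for this triple, with $d=\sup|\Phi_{f_j}-\Psi|$ in place of the defect. Choosing a triple that comes within $1/n$ of the supremum then gives the statement.

*Step 1: the empirical winner.* Apply Lemma A2 on the first part to the $M$ pairs $(f_j,f_i)$. With probability at least $1-\delta/21$,

$$A(f_j)-A(f_0)\le c_0(\xi h+\xi^2),\qquad h=\rho(f_j,f_0).\tag{7}$$

On the same event, $A(f_0)\ge\max_iA(f_i)-O(\xi)$. From now on, condition on the first part. This fixes $f_0$, $h$ and $G$.

*Step 2: a good candidate exists.* Put $J(g)=A(g)-2c_0\xi\rho(g,f_0)$, which lies in $[-1,1]$. Consider one group, with anchor $f_j$.

Given its two batches, apply Lemma 2 to $\succ_{\tilde z}$, first with $\zeta=\mathbb E[Y\mid X]$ and then with $\zeta=u$. Call the two absolute errors $R_1$ and $R_2$. Lemmas A3 and A4 give $\mathbf E\gamma\lesssim h^2+1/m$, so

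$$\mathbf ER_1+\mathbf ER_2\lesssim h\sqrt\lambda+\lambda .$$

Ranks are uniform, so $\rho(g,f_j)^2=\frac23-2\mathbb E[u\,r_g]$ for every score $g$. By Lemma A3,

$$\operatorname{avg}_\pi\rho(g_\pi,f_j)^2\le\tfrac12\|\tilde z-u\|^2+2R_2 .$$

The triangle and Jensen inequalities now give $\mathbf E\operatorname{avg}_\pi\rho(g_\pi,f_0)\lesssim h+\sqrt\lambda$. By Lemma A4,

$$\operatorname{avg}_\pi J(g_\pi)\ge\tfrac34A(f_j)+\tfrac14A(f_0)+\tfrac12G-W,$$

where $W=R+R_1+2c_0\xi\operatorname{avg}_\pi\rho(g_\pi,f_0)$ is nonnegative. Using $h\le\sqrt{8G/\kappa}$,

$$\mathbf EW\ \lesssim\ \mathcal E:=\sqrt{\frac{G\Lambda}{\kappa n}}+d+\frac\Lambda n .$$

By Markov's inequality, $W\le4\mathbf EW$ with probability at least $3/4$.

A variable in $[-1,1]$ is at least its mean minus $1/n$ with probability at least $1/(3n)$. Hence one of the $6n$ random orders has $J(g_\pi)\ge\operatorname{avg}_\pi J-1/n$ with probability at least $1-e^{-2}$. Each group thus succeeds with probability more than $1/2$.

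The groups are independent. With probability at least $1-2^{-k}\ge1-\delta/3$, some candidate $g$ therefore satisfies

$$J(g)\ge\tfrac34A(f_j)+\tfrac14A(f_0)+\tfrac12G-O(\mathcal E).\tag{8}$$

*Step 3: the final choice.* Apply Lemma A2 on the third part to each pair $(g,f_0)$. There are $6nkM$ tree scores, so with probability at least $1-\delta/3$ every candidate satisfies

$$J(g)-A(f_0)-O(\xi^2)\ \le\ \hat A(g)-\hat A(f_0)-c_0\xi\hat\rho(g,f_0)\ \le\ A(g)-A(f_0)+O(\xi^2).$$

Since $\hat g$ maximizes the middle expression,

$$A(\hat g)\ge\max_gJ(g)-O(\xi^2).\tag{9}$$

Taking $g=f_0$ in (9) proves the last two claims of the theorem. Combining (7), (8) and (9) gives

$$A(\hat g)\ \ge\ A(f_j)+\tfrac12G-O\Big(\sqrt{\frac{G\Lambda}{\kappa n}}+d+\frac\Lambda n\Big)\ \ge\ A(f_j)-O\Big(\frac\Lambda{\kappa n}+d\Big),$$

where the last step minimizes over $G\ge0$. □

### A.5 Proofs of the corollaries

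**Corollary 1.** Let $\Psi(s)-\kappa s^2/2$ be the convex envelope of $\Phi_f(s)-\kappa s^2/2$. Then $\Psi(0)=0$, and $\Psi'$ is admissible in Definition 1.

Let $(s_1,s_2)$ be a maximal interval on which $\Psi<\Phi_f$. Comparing the one-sided derivatives at its ends with the slope of the envelope gives

$$\mu_f(s_2-)-\mu_f(s_1+)\le\kappa(s_2-s_1).$$

Its length is therefore at most $(\kappa/a)^{1/(\nu-1)}$. The convex function $\Phi_f$ lies below its chord, so $\Phi_f-\Psi\le\kappa(s_2-s_1)^2/8$ on this interval. Hence $d_f(\kappa)=O_{a,\nu}(\kappa^{(\nu+1)/(\nu-1)})$. For $\Lambda\le n$, take $\kappa=(\Lambda/n)^{(\nu-1)/(2\nu)}$ in Theorem 1. Otherwise the claim is trivial. □

**Corollary 2.** Choose one linear score for each strict ordering that linear scores induce on the first $n$ subjects. These orderings are cells of an arrangement of $\binom n2$ hyperplanes, so $M\le n^{2p}$. Run Algorithm 1 on the other $n$ subjects.

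In a class of VC dimension $V$, with probability at least $1-\delta$, every set missed by $n$ independent points has probability $O((V\log n+\log(1/\delta))/n)$ (Blumer et al., 1989). Symmetric differences of halfspaces have $V=O(p)$. Call the resulting bound $\alpha$.

Let $f$ be the given score and $f'$ the representative of its ordering. Each set $\{r_f\le s\}$ agrees on the sample with some $\{r_{f'}\le s'\}$. These sets differ with probability at most $\alpha$, so also $|s-s'|\le\alpha$. Thus $\sup|\Phi_f-\Phi_{f'}|\le2\alpha$, and $d_{f'}(\kappa)\le2\alpha$. Since $A(f)=\mathbb EY-\int_0^1\Phi_f$, we also have $A(f')\ge A(f)-2\alpha$. Apply Theorem 1. □

### A.6 Proof of Theorem 2

Let $K=\lfloor\log_2M\rfloor$. The covariates are independent variables $U,V$ uniform on $[-1,1]$, and an independent index $i$ uniform on $\{1,\dots,K\}$. For $\theta\in\{\pm1\}^K$, let $Y$ be binary with conditional mean

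$$\eta_\theta=\tfrac12+\alpha U+\beta\theta_iV,\qquad\beta=c'\min\{\sqrt{K/n},1\},$$

where $\alpha\le1/4$ and $c'\le1/16$.

Changing one coordinate of $\theta$ changes the sample law by Kullback–Leibler divergence $O(n\beta^2/K)$. For small $c'$, the total variation distance is thus at most $1/2$. Under the uniform prior, any estimator $\hat\theta$ then errs on each coordinate with probability at least $1/4$ (Assouad's argument). So for some $\theta$, its Hamming error is at least $K/8$ with probability at least $1/7$.

Each part below uses $2^K$ checkpoints, repeated if necessary to make $M$.

**(i)** Take $\alpha=1/4$ and checkpoints $f_\vartheta=U+\vartheta_iV$. By symmetry,

$$\mathbb E[Y\mid f_\vartheta]=\tfrac12+\tfrac12\Big(\tfrac14+\beta\frac{\langle\theta,\vartheta\rangle}K\Big)f_\vartheta .$$

The density of $f_\vartheta$ is at most $1/2$, so every checkpoint is $\frac18$-steep. The number $\mathbb E[f_\vartheta\,r_{f_\vartheta}]$ is a positive absolute constant. Hence $A(f_\theta)-A(f_\vartheta)$ is a positive constant times $\beta\,\mathrm{Ham}(\theta,\vartheta)/K$. A selector is an estimator of $\theta$, which proves the claim.

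**(ii)** Take $\alpha=\max\{\kappa/2,4\beta\}$ and checkpoints $\eta_\vartheta$, with ranks $r_\vartheta$. Under $\theta$, the calibration curve $\mu$ of $\eta_\theta$ is its quantile function, whose slope is at least $2\alpha\ge\kappa$. For any score $g$, strong convexity of the gain curve $\Phi$ gives

$$A(\eta_\theta)-A(g)=\mathbb E[\mu(r_\theta)(r_\theta-r_g)]\ge\mathbb E[\Phi(r_\theta)-\Phi(r_g)]+\alpha\|r_\theta-r_g\|^2=\alpha\|r_\theta-r_g\|^2 .$$

On $\{|U|\le1/2\}$ we have $r_\vartheta=\frac12\big(1+U+(\beta/\alpha)\vartheta_iV\big)$. Therefore

$$\|r_\theta-r_\vartheta\|^2\ge\frac{\beta^2}{6\alpha^2}\,\frac{\mathrm{Ham}(\theta,\vartheta)}K .$$

Let $\hat\theta$ minimize $\|r_\vartheta-r_{\hat g}\|$, so that $\|r_\theta-r_{\hat g}\|\ge\frac12\|r_\theta-r_{\hat\theta}\|$. For some $\theta$, the shortfall is then at least a constant times $\beta^2/\alpha$ with probability at least $1/7$. This is the stated bound. □

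### A.7 Proof of Theorem 3

**The distributions.** A probability vector $p\in\mathbb R^4$ denotes the law with density $p_i$ on $(i-1,i]$. For independent times with laws $p$ and $p'$,

$$\Pr(T<T')-\Pr(T>T')=[p,p']:=\sum_{i<j}(p_ip'_j-p_jp'_i).$$

Extend this antisymmetric form to all vectors, and set

$$B_+=\tfrac18(3,1,1,3),\qquad D_+=(3,-7,7,-3),$$

$$B_-=\tfrac18(1,3,3,1),\qquad D_-=(-2,10,-10,2).$$

Direct computation gives $[D_+,B_+]=2$, $[D_-,B_-]=4$, and

$$[B_+,B_-]=[D_+,B_-]=[D_-,B_+]=[D_+,D_-]=0 .$$

The covariates are a uniform sign $\sigma$ and an independent $U$ uniform on $[0,1]$. Let $\varepsilon=1/200$ and $|\beta|\le\varepsilon$. Given the covariates, $T$ has law

$$B_++\varepsilon UD_++\beta D_-\quad\text{if }\sigma=+1,\qquad\qquad B_-+\varepsilon UD_-\quad\text{if }\sigma=-1 .$$

All entries of these vectors are at least $1/25$.

**The checkpoints.** For $|\chi|<1$, let $f_\chi(\sigma,U)$ be the solution $s\in[0,1]$ of $U=s-\sigma\chi s(1-s)$. It is increasing in $U$. Its density given $\sigma$ is $1-\sigma\chi(1-2s)$, so it is uniform overall and equals its own rank.

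For $t=1,2,3$, the probability $\Pr(T\le t\mid f_\chi=s)$ is a polynomial in $(s,\chi,\beta)$. The first three partial sums of $D_++D_-$ are $1,4,1$. At $\chi=0$, the derivative in $s$ is therefore at least $\varepsilon/2$.

By continuity, there is $\chi_0>0$ such that this derivative is at least $\varepsilon/4=1/800$ at $\chi=\pm\chi_0$, for all $s\in[0,1]$ and $|\beta|\le\varepsilon$. Take $f_{\chi_0}$ and $f_{-\chi_0}$ as the checkpoints. The probability is linear in $t$ between consecutive integers, which proves (i).

**The C-index.** Writing $p(X)$ for the conditional law of $T$,

$$C(g)=\tfrac12+\tfrac12\mathbb E\big[\,[p(X),p(X')]\operatorname{sgn}(g(X)-g(X'))\big].$$

The form $[p(X),p(X')]$ takes the following values:

- $2\varepsilon(U-U')$ if both signs are positive;
- $4\varepsilon(U-U')$ if both signs are negative;
- $4\beta$ if $\sigma=+1$ and $\sigma'=-1$.

Both checkpoints maximize the contribution of pairs with equal signs. The remaining pairs contribute $\beta\,b(g)$, where

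$$b(g)=\mathbb E\big[\operatorname{sgn}(g(X)-g(X'))\mid\sigma=+1,\ \sigma'=-1\big].$$

This functional does not depend on $\beta$, and $b(f_\chi)=2\chi/3$. Hence every score $g$ satisfies

$$\max_\pm C(f_{\pm\chi_0})-C(g)\ \ge\ \tfrac23\chi_0|\beta|-\beta\,b(g).$$

Take $\beta=\pm c'/\sqrt n$. The densities are bounded below, so the two sample laws have Kullback–Leibler divergence $O(c'^2)$. For small $c'$, their total variation distance is at most $1/2$. Under one of them, $\beta\,b(\hat g)\le0$ with probability at least $1/4$. On that event the shortfall is at least $\frac23\chi_0c'/\sqrt n$, which proves (ii). □
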